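\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf The Tail Bound of the Edgeworth Accountant:\\ A Short Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy guarantee of a composed algorithm is determined by the tails of sums of privacy-loss log-likelihood ratios (PLLRs). For the subsampled Gaussian mechanism, the Edgeworth Accountant of Wang, Gao, Zhang, Shen, Su and Wu relies on a sub-Gaussian bound for such a tail, which they obtain by truncation. This paper proves their theorem in a few lines. The Gaussian log-likelihood ratio is the sum of the subsampled one and a remainder, and these two terms increase together. Removing the remainder therefore cannot increase the centered moment generating function. The proof needs no truncation, differentiation or concentration theorem. It also removes the prefactor $2$ from the original bound and improves the exponent by a factor of at least $4$, reaching the optimal variance parameter. We then deduce the same bound with the two hypotheses exchanged, and extend the comparison to other mechanisms.
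\end{abstract}

\noindent{\it Keywords:} Differential Privacy, Privacy Accounting, Subsampled Gaussian Mechanism, Association Inequality

\section{Introduction}\label{sec:intro}

Differential privacy (DP) \cite{dmns} limits how well the output of an algorithm can distinguish two neighboring datasets. When the algorithm consists of $m$ private steps, its guarantee can be read from the distribution of a sum of $m$ log-likelihood ratios. The Edgeworth Accountant of Wang et al.\ \cite{wang} approximates this distribution by an Edgeworth expansion and bounds the error for finite $m$.

One of the probabilities being approximated enters the guarantee with the weight $e^\epsilon$, so an error bound that is uniform in $\epsilon$ loses its value as $\epsilon$ grows. The theorem of \cite{wang}, numbered 4.5 there, addresses this for the subsampled Gaussian mechanism by showing that the probability has a Gaussian tail in $\epsilon$. (The uniform bound in that paper is a separate result, taken from \cite{dgg}, and is not our subject.)

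We give a short proof of this theorem. Let $Z$ be the log-likelihood ratio of the Gaussian mechanism, which is normal with variance $\mu^2$, and let $p$ be the sampling rate. Then
\[
Z=\underbrace{\log\left(1-p+pe^{Z}\right)}_{X}\;+\;\underbrace{\log\frac{1}{p+(1-p)e^{-Z}}}_{W},
\]
where $X$ is the log-likelihood ratio after subsampling. Both terms are nondecreasing in $Z$, so $e^{tX}$ and $e^{tW}$ have nonnegative covariance. Hence
\[
\E e^{t(X-\E X)}\;\le\;\E e^{t(X-\E X)}\,\E e^{t(W-\E W)}\;\le\;\E e^{t(Z-\E Z)}\;=\;e^{t^2\mu^2/2},
\]
and Markov's inequality finishes the proof.

The rest of this section gives the application and the earlier work. Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} discusses their limits. The complete proof of the theorem is in Appendix~\ref{app:main}. Appendix~\ref{app:extra} proves two complements, on which the theorem does not depend.

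\subsection{Motivating application}

\noindent\textbf{NoisySGD.} Each iteration of NoisySGD \cite{abadi} includes every record in a batch with probability $p$, sums the clipped gradients, and adds Gaussian noise with multiplier $\sigma$. For datasets that differ by adding or removing a record, the privacy of one iteration is governed by the pair
\begin{equation}\label{eq:pair}
P=\N(0,1),\qquad Q=(1-p)\,\N(0,1)+p\,\N(\mu,1),\qquad \mu=1/\sigma .
\end{equation}
The privacy of $m$ iterations is governed by $P^{m}$ and $Q^{m}$, taken in both orders \cite{bdls,drs}.

\subsection{Related work}

\noindent\textbf{Truncation.} The proof in \cite[Appendix D]{wang} cuts the underlying Gaussian at a level $a$ and majorizes $X$ by the sum of a bounded variable and a truncated-normal variable. Three auxiliary lemmas treat these two parts, a limiting argument selects $a$ so that the majorant has negative mean, and a union bound combines the estimates. That proof already observes that $X-Z$ decreases in $Z$, and uses this to build the majorant. We borrow the observation and use it to determine the sign of a covariance.

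\medskip
\noindent\textbf{Concentration of Lipschitz functions.} One can also check that $X$ is a $1$-Lipschitz function of $Z$ and appeal to general results, although we know of no paper that treats the theorem of \cite{wang} in this way. The Gaussian concentration inequality \cite[Theorems 5.5 and 5.6]{blm} contains the inequality of our Theorem~\ref{thm:main} as a special case. Its usual proofs go through the logarithmic Sobolev inequality, Gaussian interpolation or stochastic calculus. The nearest elementary alternative is the classical symmetrization argument; see, for example, \cite[Lemma A.4]{vl}. It replaces $\E X$ by an independent copy of $X$, uses symmetry to pass from the exponential to the hyperbolic cosine, and then applies the Lipschitz estimate. This is also short and would suffice for the theorem of \cite{wang}, but it doubles the variance parameter. Our argument needs neither the passage to an even function nor the Lipschitz estimate, and it keeps the parameter $\mu^2$.

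\medskip
\noindent\textbf{Association and stochastic orders.} The covariance inequality above is Chebyshev's association inequality \cite[Theorem 2.14]{blm}, and we include its standard one-line proof. Our comparison of $X$ with $Z$ is the exponential case of a known principle: the dispersive order implies the convex order of the centered variables \cite[Section 3.B]{ss}. We do not claim either tool as new. Our contribution is to notice that subsampling has exactly this structure, and that the theorem needs nothing more.

\medskip
\noindent\textbf{Moments of the privacy loss.} Controlling composition through moment generating functions is the idea behind concentrated DP \cite{dr} and the moments accountant \cite{abadi}. The two orders of the pair \eqref{eq:pair} are compared in \cite{mtz} in terms of R\'enyi divergences. We handle the second order by a standard change of measure and do not need that comparison.

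\medskip
Table~\ref{tab:compare} lists the four routes.

\begin{table}[htb]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{7.4cm}|c|c|c}
\hline
Route & Ingredients before Markov's inequality & $C$ & $\eta$ & $v$\\
\hline\hline
Truncation \cite{wang} & Majorant, choice of $a$, Hoeffding's lemma, truncated-normal estimates, union bound & $2$ & $\le D$ & $\ge4\mu^2$\\
\hline
Gaussian concentration & Lipschitz estimate, logarithmic Sobolev inequality, Herbst's argument & $1$ & $D$ & $\mu^2$\\
\hline
Symmetrization & Lipschitz estimate, Jensen's inequality, reduction to $\cosh$ by symmetry & $1$ & $D$ & $2\mu^2$\\
\hline
\textbf{This paper} & Sign of one covariance, $e^x\ge1+x$ & $1$ & $D$ & $\mu^2$\\
\hline
\end{tabular}
\caption{Routes to a tail bound $C\exp\left(-(\epsilon+m\eta)^2/(2mv)\right)$. Here $D=-\E X$.}
\label{tab:compare}
\end{table}

\subsection{Our contributions}

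\noindent\textbf{A short, self-contained proof.} We prove the theorem of \cite{wang} for all values of its parameters, with better constants and an optimal variance parameter. The only fact we use about the normal distribution is its moment generating function.

\medskip
\noindent\textbf{Both orders of the hypotheses.} It is stated in \cite{wang}, without details, that the sequence of PLLRs with $P$ and $Q$ exchanged has the same tail rate. We show that for $\epsilon\ge0$ it satisfies the identical bound.

\section{Preliminaries and Problem Setup}\label{sec:setup}

We recall how log-likelihood ratios enter privacy accounting and then state the bound to be proved.

\begin{definition}
A randomized algorithm $M$ is $(\epsilon,\delta)$-DP if $\P(M(S)\in E)-e^\epsilon\,\P(M(S')\in E)\le\delta$ for all neighboring datasets $S,S'$ and all events $E$.
\end{definition}

\begin{definition}[PLLRs \cite{wang}]
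Let $P$ and $Q$ be mutually absolutely continuous, and let $\ell=\log(dQ/dP)$. The PLLRs of the ordered pair $(P,Q)$ are $X_i=\ell(\xi_i)$ and $Y_i=\ell(\zeta_i)$, where all the $\xi_i\sim P$ and $\zeta_i\sim Q$ are independent. We write $F_{X,m}$ and $F_{Y,m}$ for the distribution functions of $\sum_{i=1}^mX_i$ and $\sum_{i=1}^mY_i$.
\end{definition}

The following fact serves only as motivation. It holds because the supremum is attained on the event $\{dQ^m/dP^m>e^\epsilon\}$.

\begin{fact}[Privacy curve \cite{bw,wang}]\label{fact:curve}
For every $\epsilon$,
\[
\sup_E\left\{Q^m(E)-e^\epsilon P^m(E)\right\}=1-F_{Y,m}(\epsilon)-e^\epsilon\left(1-F_{X,m}(\epsilon)\right).
\]
\end{fact}

From now on, fix $\mu>0$ and $0<p<1$, and let $(P,Q)$ be the pair \eqref{eq:pair}. Then
\begin{equation}\label{eq:X}
X_i=\log\left(1-p+pe^{Z_i}\right),\qquad Z_i=\mu\xi_i-\tfrac12\mu^2,\qquad \xi_i\overset{\text{i.i.d.}}{\sim}\N(0,1).
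\end{equation}
We put $D=-\E X_1$, which is the Kullback--Leibler divergence $\mathrm{KL}(P\,\|\,Q)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Theorem 4.5 of \cite{wang} asserts that there are $a>0$ and $\eta=\eta(a)>0$ such that, for all $m\ge1$ and $\epsilon\ge0$,
\begin{equation}\label{eq:target}
1-F_{X,m}(\epsilon)=\P\left(\sum_{i=1}^mX_i\ge\epsilon\right)\le2\exp\left(-\frac{(\epsilon+m\eta)^2}{8m\tau^2}\right),
\end{equation}
where $a^+=\phi(a)/(1-\Phi(a))$ and
\begin{multline}\label{eq:tau}
\tau^2=\max\Bigg\{\frac{\big(\log(1-p+pe^{\mu a-\mu^2/2})+\mu(a^+-a)-\log(1-p)\big)^2}{4},\\
\mu^2,\ \frac{(a^+-a)^2\mu^2}{2\log(\Phi(a^+)-\Phi(a))}\Bigg\}.
\end{multline}

\section{Tail Bounds for PLLRs}\label{sec:main}

\subsection{Exponentially decaying bound for NoisySGD}

Our bound involves only $\mu$ and the mean of the PLLR, which the Edgeworth Accountant computes in any case.

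\begin{theorem}\label{thm:main}
For the PLLRs \eqref{eq:X}, we have $D>0$ and
\begin{equation}\label{eq:mgf}
\E e^{t(X_1+D)}\le e^{t^2\mu^2/2}\qquad\text{for all }t\in\mathbb{R}.
\end{equation}
Consequently, for all $m\ge1$ and $\epsilon\ge-mD$,
\begin{equation}\label{eq:tail}
\P\left(\sum_{i=1}^mX_i\ge\epsilon\right)\le\exp\left(-\frac{(\epsilon+mD)^2}{2m\mu^2}\right).
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 4.5 of \cite{wang}]\label{cor:wang}
Inequality \eqref{eq:target} holds for every $a>0$, every $\eta\in(0,D]$, every $m\ge1$ and every $\epsilon\ge-m\eta$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\begin{remark}
The corollary also covers the particular constant constructed in \cite{wang}. That constant is $\eta(a)=-\E\widetilde X_1$ for a majorant $\widetilde X_1\ge X_1$, so $\eta(a)\le D$. The third entry in \eqref{eq:tau} is negative as printed in \cite{wang}. We use only $\tau^2\ge\mu^2$, so the corollary holds with either sign.
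\end{remark}

If $G$ is an Edgeworth approximation of $F_{X,m}$, the triangle inequality shows that $|F_{X,m}(\epsilon)-G(\epsilon)|$ is at most $|1-G(\epsilon)|$ plus the right side of \eqref{eq:tail}. This is the form in which the accountant uses the bound against the weight $e^\epsilon$ in Fact~\ref{fact:curve}.

Neither $\mu^2$ nor $D$ can be improved in \eqref{eq:tail}, in the following sense.

\begin{proposition}\label{prop:sharp}
Suppose that $C,v,\eta>0$ satisfy
\[
\P\left(\sum_{i=1}^mX_i\ge\epsilon\right)\le C\exp\left(-\frac{(\epsilon+m\eta)^2}{2mv}\right)
\quad\text{for all }m\ge1\text{ and }\epsilon\ge-m\eta .
\]
Then $v\ge\mu^2$ and $\eta\le D$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\subsection{The second sequence of PLLRs}

A DP guarantee also involves the ordered pair $(Q,P)$. Its PLLRs under the null hypothesis are\footnote{The two mixture weights of $\zeta_i$ are printed in the opposite order in \cite[Section 3]{wang}. We use the order in \eqref{eq:pair}, which is the one that gives the likelihood ratio in \eqref{eq:X}.}
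\[
X_i^{(2)}=-\log\left(1-p+pe^{\mu\zeta_i-\mu^2/2}\right),\qquad\zeta_i\overset{\text{i.i.d.}}{\sim}Q .
\]
Although $\zeta_i$ is not Gaussian, no new estimate is needed, because \eqref{eq:mgf} holds for both signs of $t$.

\begin{proposition}\label{prop:reverse}
For all $m\ge1$ and $\epsilon\ge0$, with the same $D$ as above,
\[
\P\left(\sum_{i=1}^mX_i^{(2)}\ge\epsilon\right)\le\exp\left(-\frac{(\epsilon+mD)^2}{2m\mu^2}\right).
\]
\end{proposition}

The proof is in Appendix~\ref{app:reverse}.

\subsection{Extension to other mechanisms}

\noindent\textbf{Heterogeneous composition.} Suppose that step $i$ has its own parameters $p_i$ and $\mu_i$, and let $D_i=-\E X_i$. Then \eqref{eq:tail} and Proposition~\ref{prop:reverse} hold, with the same proofs, after replacing $mD$ by $\sum_iD_i$ and $m\mu^2$ by $\sum_i\mu_i^2$.

\medskip
\noindent\textbf{General noise.} If a pair $(P_0,Q_0)$ has PLLR $Z$ under $P_0$, then the subsampled pair $(P_0,(1-p)P_0+pQ_0)$ has PLLR $X=\log(1-p+pe^Z)$ under $P_0$; see also \cite[Proposition B.4]{glw}. The proof of \eqref{eq:mgf} uses normality only for integrability and for its last equality. It therefore gives
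\[
\E e^{t(X-\E X)}\le\E e^{t(Z-\E Z)}
\]
whenever $\E|Z|$ and $\E e^{tZ}$ are finite. Thus every sub-Gaussian or sub-exponential bound on the centered moment generating function of $Z$ passes to $X$ with the same constants.

\section{Discussion}\label{sec:discussion}

We have derived the tail bound of the Edgeworth Accountant from the monotonicity of the two terms in $Z=X+W$. As in \cite{wang}, the variance parameter does not tend to zero with $p$. By Proposition~\ref{prop:sharp}, this cannot be avoided in a sub-Gaussian bound valid for all $\epsilon$. For small $p$ and moderate $\epsilon$ the bound is therefore conservative. It would be useful to find an equally short argument for a bound that follows the true variance in that range and changes to $\mu^2$ only in the far tail.

\appendix
\section*{Appendix}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:wang}}\label{app:main}

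\begin{proof}[Proof of Theorem \ref{thm:main}]
Drop the index $i$ and put $W=Z-X$. Since
\[
e^{X}=1-p+pe^{Z}\qquad\text{and}\qquad e^{-W}=p+(1-p)e^{-Z},
\]
both $X$ and $W$ are nondecreasing functions of $Z$. Both lie between $0$ and $Z$, so all expectations below are finite. As $X\ne0$ almost surely and $\E e^Z=1$, we have $-D=\E X<\E e^X-1=0$.

Fix $t\in\mathbb{R}$ and let $A=e^{t(X-\E X)}$ and $B=e^{t(W-\E W)}$. These are monotone functions of $Z$ in the same direction. Hence $(A-A')(B-B')\ge0$, where $A'$ and $B'$ are the same functions of an independent copy of $Z$. Taking expectations gives $\E A\,\E B\le\E[AB]$. Moreover $\E B\ge1$, because $e^x\ge1+x$. Therefore
\[
\E e^{t(X+D)}=\E A\;\le\;\E A\,\E B\;\le\;\E[AB]=\E e^{t(Z-\E Z)}=e^{t^2\mu^2/2},
\]
which is \eqref{eq:mgf}.

Now let $u=\epsilon+mD\ge0$ and $t=u/(m\mu^2)$. By Markov's inequality and independence,
\[
\P\left(\sum_{i=1}^mX_i\ge\epsilon\right)\le e^{-tu}\left(\E e^{t(X+D)}\right)^m\le e^{-tu+mt^2\mu^2/2}=e^{-u^2/(2m\mu^2)}.\qedhere
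\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wang}]
We have $0\le\epsilon+m\eta\le\epsilon+mD$, and $\tau^2\ge\mu^2$ by \eqref{eq:tau}. So \eqref{eq:tail} applies, and its right side is at most that of \eqref{eq:target}.
\end{proof}

\section{Proofs of the complements in Section \ref{sec:main}}\label{app:extra}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Take $m=1$. Since $X_1\ge Z_1+\log p$, which is normal with variance $\mu^2$,
\[
\liminf_{\epsilon\to\infty}\ \epsilon^{-2}\log\P(X_1\ge\epsilon)\ge-\frac1{2\mu^2}.
\]
The assumed bound makes the left side at most $-1/(2v)$, so $v\ge\mu^2$.

Suppose next that $\eta>D$, and take $\epsilon=-m(\eta+D)/2$, so that $-\eta<\epsilon/m<-D$. As $m\to\infty$, the probability tends to $1$ by the law of large numbers, while the assumed bound equals $Ce^{-m(\eta-D)^2/(8v)}$ and tends to $0$. Hence $\eta\le D$.
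\end{proof}

\subsection{Proof of Proposition \ref{prop:reverse}}\label{app:reverse}

\begin{proof}
Concavity of the logarithm gives $X_1\ge pZ_1$, so $D\le p\mu^2/2\le\mu^2/2$. Put $s=(mD-\epsilon)/(m\mu^2)$. Then $s\le1/2$, and in particular $1-s>0$. With $\ell=\log(dQ/dP)$, a change of measure and \eqref{eq:mgf} give
\[
\E e^{(1-s)X_1^{(2)}}=\int e^{(s-1)\ell}\,dQ=\int e^{s\ell}\,dP=\E e^{sX_1}\le e^{-sD+s^2\mu^2/2}.
\]
By Markov's inequality and independence,
\begin{align*}
\P\left(\sum_{i=1}^mX_i^{(2)}\ge\epsilon\right)
&\le\exp\left(-(1-s)\epsilon-smD+\frac{ms^2\mu^2}{2}\right)
=\exp\left(-\epsilon-\frac{(mD-\epsilon)^2}{2m\mu^2}\right)\\
&=\exp\left(-\frac{(\epsilon+mD)^2}{2m\mu^2}-\epsilon\left(1-\frac{2D}{\mu^2}\right)\right).
\end{align*}
The claim follows because $\epsilon\ge0$ and $2D\le\mu^2$.
\end{proof}

\end{document}
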